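# The center-Lipschitz Kantorovich condition does not suffice for Newton's method in general complex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ and $L_0$ be the Lipschitz and center-Lipschitz constants of the normalized derivative of an operator, and let $r_0$ bound the first Newton step. The condition $2L_0r_0\le1$ guarantees a solution. We ask whether it also guarantees the convergence of Newton's method in complex Banach spaces, where differentiable operators are holomorphic. It does not. For every $\rho\ge1$ and $\kappa>1$ we construct a finite-dimensional complex normed space and a cubic polynomial operator with $L\le\kappa L_0$ on the ball of radius $\rho/L_0$ and with $2L_0r_0<1$, for which Newton's method breaks down. A polynomial of higher degree produces a superattracting cycle instead. In the other direction, if the center-Lipschitz condition holds on the ball of radius $\rho/L_0$ in any complex Banach space, then Newton's method converges whenever $2L_0r_0\le\max\{9/10,\,1-2^{-\sqrt\rho/4}\}$. No Lipschitz constant is needed for this.

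*Keywords:* Newton's method, complex Banach space, semilocal convergence, center-Lipschitz condition, nondiscrete induction, triangular truncation

*MSC 2020:* 65J15, 47J25, 65H10, 46G20

## 1. Introduction

We consider the approximation of a solution $x^\star$ of the equation

$$F(x)=0, \tag{1.1}$$

where $F$ is Fréchet-differentiable on an open convex subset $\mathscr D$ of a Banach space $\mathscr X$ and takes values in a Banach space $\mathscr Y$. Newton's method (NM) is the iteration

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0),\quad x_0\in\mathscr D. \tag{1.2}$$

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. Throughout, $F'(x_0)$ is boundedly invertible and

$$\|F'(x_0)^{-1}F(x_0)\|\le r_0. \tag{1.3}$$

Under the Lipschitz condition

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\quad(x,y\in\mathscr D) \tag{1.4}$$

and the inclusion $\overline U(x_0,2r_0)\subseteq\mathscr D$, Kantorovich's theorem [11] states that (NM) remains in this ball and converges to a solution if

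$$H_K=2Lr_0\le1. \tag{1.5}$$

The convergence is quadratic if $H_K<1$.

Much work has gone into weakening (1.5) by means of the center-Lipschitz condition

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|\quad(x\in\mathscr D), \tag{1.6}$$

in which one may take $L_0\le L$. Argyros [1] obtained the hypothesis $(L+L_0)r_0\le1$. Argyros and Hilout [4] treated this hypothesis and

$$\tfrac14\big(L+4L_0+(L^2+8L_0L)^{1/2}\big)r_0\le1 \tag{1.7}$$

by the nondiscrete induction of Potra and Pták [13]. Further improvements are in [3], [5]. The natural limit of this programme is

$$H_M=2L_0r_0\le1. \tag{1.8}$$

Condition (1.8) gives a solution and the convergence of the modified Newton method (MNM), in which the derivative is frozen at $x_0$; see [4, Theorem 4.5]. Real quadratic equations show that it cannot be relaxed. For (NM), it has been used after a preliminary run of (MNM) [2]. The two-constant hypotheses above fall short of (1.8) by an amount of order $L/L_0-1$ as $L/L_0\to1$. With (1.6) alone, (NM) was studied by Gutiérrez and Hernández [9], and Dubin [7] proved convergence for $H_M\le6-4\sqrt2=0.343\ldots$

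In this paper the scalars are complex. This is a favourable setting for (1.8). The operator is then holomorphic, so its derivative cannot be altered locally between two iterates, and (1.6) controls all higher derivatives. Suppose that (1.6) holds on

$$\mathscr D=U(x_0,\rho/L_0),\qquad\rho\ge1. \tag{1.9}$$

Inserting Cauchy's estimate (2.4) below into the majorant theorems of Zabrejko and Nguen [15] or Wang [14] gives convergence for

$$H_M\le2\rho-2\rho^2(1-e^{-1/\rho}). \tag{1.10}$$

The right-hand side is $2/e=0.735\ldots$ for $\rho=1$, and $1-1/(3\rho)+O(\rho^{-2})$ for large $\rho$.

Let $H(\rho)$ be the supremum of the numbers $H\le1$ with the following property: in all complex Banach spaces, (1.3), (1.6), (1.9) and $H_M\le H$ imply that (NM) is well defined and converges to a solution. We prove that

$$\max\Big\{\frac9{10},\ 1-2^{-\sqrt\rho/4}\Big\}\le H(\rho)<1\qquad\text{for every }\rho\ge1. \tag{1.11}$$

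The strict upper bound is the main result (Theorem 5.4). It persists for cubic polynomials in finite dimension with $L/L_0$ arbitrarily close to $1$. So neither holomorphy, nor a large domain, nor nearly equal constants, nor all three together, allow $L$ to be replaced by $L_0$ in (1.5) for general norms. The degree three is the least possible, since the best constants $L$ and $L_0$ coincide for quadratic operators.

The lower bound (Theorem 4.1) shows that for large $\rho$ the loss is smaller than every power of $1/\rho$. Its constants are not optimized, and its second term improves on (1.10) only for large $\rho$.

The counterexample uses two ideas from elsewhere. One is the grading of Newton corrections by the dimension (Strahler number) of derivation trees, due to Esparza, Kiefer and Luttenberger [8]. The other is the unboundedness of triangular truncation, for which see Kwapień and Pełczyński [12]. We show that a Newton step can perform such a truncation, and that the resulting error, however small, can be amplified until the derivative becomes singular.

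Section 2 contains the normalization and three classical inequalities. Section 3 constructs invariant approximate sets. The semilocal convergence of (NM) is proved in Section 4, and the examples are constructed in Section 5.

## 2. Normalization and auxiliary results

The method (NM) is affine invariant. Replacing $F$ by $x\mapsto L_0F'(x_0)^{-1}F(x_0+x/L_0)$, we may assume that $\mathscr Y=\mathscr X$, $x_0=0$, $F'(0)=I$ and $L_0=1$. Put $T(x)=x-F(x)$ and $h=H_M/2$. The hypotheses (1.3), (1.6), (1.9) become

$$\|T(0)\|\le h,\qquad\|T'(x)\|\le\|x\|\quad(\|x\|<\rho), \tag{2.1}$$

and a Newton step $x\mapsto x_+$ is given by

$$x_+=T(x)+T'(x)(x_+-x). \tag{2.2}$$

The Banach lemma and Cauchy's estimate give, respectively,

$$\|(I-T'(x))^{-1}\|\le\frac1{1-\|x\|}\quad(\|x\|<1), \tag{2.3}$$

$$\|T''(x)\|\le\frac{\rho}{\rho-\|x\|}\quad(\|x\|<\rho). \tag{2.4}$$

We denote the Taylor remainder by

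$$E(x,d)=T(x+d)-T(x)-T'(x)d.$$

We use the following inequalities of Carathéodory, Markov and Hilbert. For (b) see [6], and for (c) see [10].

**Lemma 2.1.**

(a) *If $\sum_{k\ge0}b_k\zeta^k$ has nonnegative real part for $|\zeta|<\rho$, then $|b_k|\le2\rho^{-k}\operatorname{Re}b_0$ for $k\ge1$.*

(b) *If $P$ is a complex polynomial of degree at most $k$, then $\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|$.*

(c) *For $\alpha,\beta\in\mathbb C^K$ we have $\big|\sum_{i\ne j}\alpha_i\beta_j/(i-j)\big|\le\pi\|\alpha\|_2\|\beta\|_2$.*

## 3. Invariant approximate sets

Kantorovich's argument needs the estimate $\|E(q,d)\|\le\|d\|^2/2$, which (2.1) does not provide. Over the complex field, the corresponding estimate holds without loss once a small multiple of the linear term is added to the remainder.

**Proposition 3.1.** *Assume (2.1) with $\rho\ge100$. Let $t,s>0$, $t+s\le1$, $\|q\|\le t$, $\|d\|\le s$ and $\mu t\ge11s/\rho$. Then*

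$$\|E(q,d)+\mu T'(q)d\|\le\tfrac12s^2+\mu ts. \tag{3.1}$$

*Proof.* Fix a functional $\varphi$ of norm one. For $|z|+|w|<\rho$ put

$$\psi(z,w)=\varphi\Big(T'\Big(\frac zt\,q+\frac ws\,d\Big)\frac ds\Big),\qquad D(z,w)=z+w-\psi(z,w).$$

Then $|\psi(z,w)|\le|z|+|w|$. Expand $D=\sum_{k\ge1}D_k$ in homogeneous polynomials and let $P_k(\alpha)=D_k(1-\alpha,\alpha)$. For $\alpha\in[0,1]$, the function

$$\zeta^{-1}D(\zeta(1-\alpha),\zeta\alpha)=\sum_{k\ge1}P_k(\alpha)\zeta^{k-1}$$

has nonnegative real part for $|\zeta|<\rho$. Hence $A=\operatorname{Re}P_1(0)$ and $B=\operatorname{Re}P_1(1)$ are nonnegative, and Lemma 2.1(a) gives

$$|P_k(\alpha)|\le2\rho^{1-k}\big((1-\alpha)A+\alpha B\big)\qquad(k\ge2). \tag{3.2}$$

Taking $\alpha=0$, we obtain

$$\operatorname{Re}D(t,0)\ge\Big(1-\frac2{\rho-1}\Big)tA\ge\frac{21}{22}\,tA. \tag{3.3}$$

For $0\le w\le s$ and $\alpha=w/(t+w)$ we have

$$\partial_wD_k(t,w)=(t+w)^{k-1}\big(kP_k(\alpha)+(1-\alpha)P_k'(\alpha)\big).$$

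By (3.2) and Lemma 2.1(b),

$$\operatorname{Re}\partial_wD(t,w)\ge B-(A+B)\sum_{k\ge2}2(k+2k^2)\rho^{1-k}\ge B-\frac{21}\rho(A+B)\ge-\frac{21}\rho A. \tag{3.4}$$

Finally,

$$\varphi\big(E(q,d)+\mu T'(q)d\big)=\tfrac12s^2+\mu ts-\Big[\int_0^s\big(D(t,w)-D(t,0)\big)\,dw+\mu sD(t,0)\Big].$$

By (3.3) and (3.4), the real part of the bracket is at least $\frac{21}{22}As(\mu t-11s/\rho)\ge0$. Since $\varphi$ is arbitrary, (3.1) follows. □

Let $1/4\le h\le1/2$, and put

$$a=(1-2h)^{1/2},\qquad f(t)=h-t+\tfrac12t^2=\tfrac12\big((1-t)^2-a^2\big).$$

In the manner of nondiscrete induction [13], define the approximate sets

$$\mathscr Z(t)=\{q\colon\ \|q\|\le t,\ \|T(q)-q\|\le f(t)\},\qquad h\le t<1-a.$$

The first Newton iterate $x_1=T(0)$ belongs to $\mathscr Z(h)$, because (2.1) gives $\|T(x_1)-T(0)\|\le h^2/2=f(h)$. We now show that a slightly damped Newton step preserves this family, and we compare it with a true Newton step from a nearby point.

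**Proposition 3.2.** *Assume (2.1) with $\rho\ge100$ and $1/4\le h\le1/2$. Let $q\in\mathscr Z(t)$, and put*

$$\sigma=\frac6\rho,\qquad\varepsilon=1-t,\qquad\nu=1-\frac{a^2}{\varepsilon^2},\qquad s=\frac{f(t)}{(1+\sigma)\varepsilon}=\frac{\nu\varepsilon}{2(1+\sigma)}.$$

*Then $t+s<1-a$, and there is $q_+\in\mathscr Z(t+s)$ with $\|q_+-q\|\le s$ which has the following property. If $\|x-q\|\le\lambda\varepsilon$ with $0\le\lambda<1$, then the Newton step $x\mapsto x_+$ is defined and*

$$\frac{\|x_+-q_+\|}{\varepsilon-s}\le\frac{(1+\sigma)\lambda^2+\nu(\lambda+\sigma)}{(1-\lambda)(2-\nu)}. \tag{3.5}$$

*Proof.* We have $s<(\varepsilon^2-a^2)/(2\varepsilon)<\varepsilon-a$, which is the first assertion. Let $\mu=\sigma\varepsilon/t$. Then $0<\mu<1$ and $\mu t\ge12s/\rho$. Define

$$d=\big(I-(1-\mu)T'(q)\big)^{-1}(T(q)-q),\qquad q_+=q+d.$$

Since $1-(1-\mu)t=(1+\sigma)\varepsilon$, we have $\|d\|\le s$. By Proposition 3.1,

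$$\|T(q_+)-q_+\|=\|E(q,d)+\mu T'(q)d\|\le\tfrac12s^2+\sigma\varepsilon s=f(t+s).$$

Thus $q_+\in\mathscr Z(t+s)$.

Next, $1-\|x\|\ge(1-\lambda)\varepsilon>0$, so $x_+$ is defined. From (2.2) and $q_+=T(q)+(1-\mu)T'(q)d$ we obtain

$$(I-T'(x))(x_+-q_+)=-E(x,q-x)+(T'(x)-T'(q))d+\mu T'(q)d.$$

By (2.4), $T'$ has Lipschitz constant at most $1+\sigma$ on the unit ball. The norm of the right-hand side is therefore at most

$$(1+\sigma)\big(\tfrac12\lambda^2\varepsilon^2+\lambda\varepsilon s\big)+\sigma\varepsilon s\le\tfrac12\varepsilon^2\big((1+\sigma)\lambda^2+\nu(\lambda+\sigma)\big).$$

Now use (2.3) and $\varepsilon-s\ge(2-\nu)\varepsilon/2$. □

## 4. Semilocal convergence of (NM)

**Theorem 4.1.** *Let $\mathscr X$, $\mathscr Y$ be complex Banach spaces and let $\rho\ge1$. Assume that*

(i) *$F\colon U(x_0,\rho/L_0)\to\mathscr Y$ is Fréchet-differentiable and $F'(x_0)$ is boundedly invertible;*

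(ii) *(1.3) holds, and (1.6) holds on this ball;*

(iii) $2L_0r_0\le\max\{9/10,\ 1-2^{-\sqrt\rho/4}\}$.

*Then the sequence generated by (NM) is well defined, remains in $U(x_0,1/L_0)$, and converges quadratically to the only solution of (1.1) in $U(x_0,1/L_0)$.*

*Proof.* We use the normalization (2.1), in which $h$ may be increased at will. The map $T$ strictly decreases distances in the open unit ball, which gives uniqueness. By (2.3) and (2.4), convergence to a point of that ball is automatically quadratic, and the limit is a solution. It remains to prove such convergence.

*Case 1: $h=0.45$.* Suppose that $\|x_n\|\le1-\varepsilon$ and that $d=x_{n+1}-x_n$ satisfies $\|d\|\le s$, where $0<s\le0.34\,\varepsilon$. For a functional $\varphi$ of norm one, the function

$$\varphi\big(T'(x_n+\zeta\varepsilon d/s)\,d/s\big)=\sum_{k\ge0}b_k\zeta^k$$

is bounded by $1$ on the unit disc, so $\sum|b_k|^2\le1$. With $\beta=s/\varepsilon$, the Cauchy–Schwarz inequality gives

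$$|\varphi(E(x_n,d))|=s\Big|\sum_{k\ge1}\frac{b_k\beta^k}{k+1}\Big|\le\frac{s\beta}2\Big(1+\frac{4\beta^2}{9(1-\beta^2)}\Big)^{1/2}\le0.515\,\frac{s^2}\varepsilon.$$

Since $T(x_{n+1})-x_{n+1}=E(x_n,d)$, at the next index the pair $(\varepsilon,s)$ can be replaced by

$$\Big(\varepsilon-s,\ \frac{0.515\,s^2}{\varepsilon(\varepsilon-s)}\Big).$$

We start from $\|x_1\|\le h$ and $\|x_2-x_1\|\le h^2/(2(1-h))$. Rounding $s$ upwards, we get the following admissible pairs.

| $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\varepsilon$ | 0.55 | 0.3659 | 0.2791 | 0.2411 |
| $s$ | 0.1841 | 0.0868 | 0.0380 | 0.0111 |

From then on, by induction, $s$ is at least halved at each step and $\varepsilon$ stays above $0.21$. Hence $\{x_n\}$ converges in the open unit ball. This also covers the second term in (iii) when $\rho\le2$.

*Case 2: $2h=1-2^{-\sqrt\rho/4}$ and $2\le\rho\le1024$.* In this range $\sqrt\rho<4\log_2\rho$, so $2h<1-1/\rho$. By (2.4), Kantorovich's theorem applies on the unit ball with $L=\rho/(\rho-1)$.

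*Case 3: $2h=1-2^{-\sqrt\rho/4}$ and $\rho\ge1024$.* Put $m=\sqrt\rho/8\ge4$. Then $a=2^{-m}$ and $\sigma=3/(32m^2)<0.006$. Starting from $q_1=x_1\in\mathscr Z(h)$, Proposition 3.2 produces points $q_n\in\mathscr Z(1-\varepsilon_n)$ with $\|q_{n+1}-q_n\|\le\varepsilon_n-\varepsilon_{n+1}$. Moreover,

$$0<\varepsilon_{n+1}-a=(\varepsilon_n-a)\Big(1-\frac{\varepsilon_n+a}{2(1+\sigma)\varepsilon_n}\Big)\le\frac{1+\sigma}2(\varepsilon_n-a).$$

Since $\varepsilon_1-a\le1/2$, it follows that

$$\varepsilon_n-a\le\Big(\frac{1+\sigma}2\Big)^n. \tag{4.1}$$

So $q_n$ converges to a fixed point $x^\star$ of $T$ with $\|x^\star\|\le1-a$, and $\nu_n=1-a^2/\varepsilon_n^2$ decreases to zero.

Let $\lambda_n=\|x_n-q_n\|/\varepsilon_n$, so that $\lambda_1=0$. If $\lambda_n\le3m\sigma$, then $\lambda_n\le9/128$ and $\lambda_n^2\le27\sigma/32$. In that case (3.5) gives

$$\lambda_{n+1}\le\lambda_n+\frac{\sigma+(2+\sigma)\lambda_n^2}{1-\lambda_n}\le\lambda_n+3\sigma.$$

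Put $n_0=\lceil m\rceil+1$. By induction, $\lambda_n\le3(n-1)\sigma<0.1$ for $1\le n\le n_0$.

Since $(1+\sigma)^{n_0}\le e^{\sigma(m+2)}<1.04$, estimate (4.1) gives $\varepsilon_{n_0}\le1.52\,a$. Hence $\nu_n<0.6$ for $n\ge n_0$. For these $n$, (3.5) shows that $\lambda_n\le0.1$ implies

$$\lambda_{n+1}\le0.6\,\lambda_n+\sigma\nu_n<0.1.$$

Thus all iterates are defined and lie in the open unit ball, and $\lambda_n\to0$. Therefore $x_n\to x^\star$. □

## 5. Examples in which (NM) fails

Fix $\rho\ge1$ and $\kappa>1$, and choose $\delta>0$ with

$$2\delta\rho\le1,\qquad4\delta\rho<\kappa-1. \tag{5.1}$$

The construction depends on $h\in[1/4,1/2]$, on $\vartheta\in[0,1]$, and on integers $K\ge2$, $N\ge4$. These are chosen in Proposition 5.3.

The plan is as follows. Two small cubic terms make two coordinates appear late, at the third and fourth iterates. As a result, the fourth iterate evaluates the triangular half of the matrix $(1/(i-j))$. This produces an error which is tiny, but large compared with the coordinate that shares its block. The rest of the operator passes this error from one iterate to the next, and increases its size relative to the distance from the unit sphere.

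### The space

Let $V=\ell^\infty_3$ over $\mathbb C$, with basis $e_0,e_1,e_2$. Give $V^{\otimes k}$ the projective tensor norm, with $V^{\otimes0}=\mathbb C$. Thus $\|w\otimes u\|=\|w\|\|u\|$, and a linear functional on $V^{\otimes k}$ has the norm of the corresponding $k$-linear form. Define $\Phi$ on $V^{\otimes K}$ by

$$\Phi(v^1\otimes\dots\otimes v^K)=\frac1{\pi K}\sum_{i\ne j}\frac{v^i_1v^j_2}{i-j}\prod_{l\ne i,j}v^l_0. \tag{5.2}$$

Then $\|\Phi\|\le1$. Indeed, by the maximum principle it suffices to consider vectors whose coordinates all have modulus one. For these, Lemma 2.1(c) applies with $\alpha_i=v^i_1/v^i_0$ and $\beta_j=v^j_2/v^j_0$.

Let $\mathscr X$ be the $\ell^1$-sum of the blocks in Table 1. We name a block by its variable. Each block has an integer *level* and a linear functional $\mathfrak m$ of norm one, called its *mass*.

| Variable | Space | Mass | Level |
|---|---|---|---|
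| $z_k$, $0\le k\le N$ | $\mathbb C$ | $z_k$ | $k$ |
| $p$ | $\mathbb C$ | $p$ | $1$ |
| $q=(q_0,q_1)$ | $\ell^\infty_2$ | $q_0$ | $1$ |
| $u=(u_0,u_1,u_2)$ | $V$ | $u_0$ | $1$ |
| $w_k$, $0\le k\le K$ | $V^{\otimes k}$ | coefficient of $e_0^{\otimes k}$ | $2$ |
| $g_4=(c_4,y_4)$ | $\ell^\infty_2$ | $c_4$ | $2$ |
| $g_{n+1}=(c_{n+1},y_{n+1})$, $4\le n\le N$ | $\ell^\infty_2$ | $c_{n+1}$ | $n$ |

Table 1.

### The operator

For levels $j,k$, put $j*k=\max\{j,k\}$ if $j\ne k$, and $j*j=j+1$. The vector $T(x)$ is the sum of the constant $h$, placed in the block $z_0$, and of one term for each unordered pair of blocks, equal blocks included.

The *default term* of two distinct blocks is the product of their masses. The default term of a block paired with itself is half the square of its mass. If the two levels are $j$ and $k$, the term is placed in $z_{j*k}$. It is omitted if $j*k>N$.

For the pairs in Table 2, which are all different, the default term is replaced by the term shown. Here $1\le k\le K$ and $4\le n\le N$.

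| Pair | Term | Placed in |
|---|---|---|
| $z_0,\ z_0$ | $z_0^2/2$ | $p$ |
| $z_0,\ p$ | $z_0\,(p,\ \delta p^2)$ | $q$ |
| $z_0,\ q$ | $z_0\,(q_0,\ q_1,\ \delta q_1^2)$ | $u$ |
| $u,\ u$ | $u_0^2/2$ | $w_0$ |
| $w_{k-1},\ u$ | $w_{k-1}\otimes u$ | $w_k$ |
| $z_0,\ w_K$ | $z_0\,(\mathfrak m(w_K),\ \vartheta\Phi(w_K))$ | $g_4$ |
| $g_n,\ z_n$ | $z_n\,g_n$ | $g_{n+1}$ |
| $g_n,\ g_{n+1}$ | $(c_nc_{n+1},\ y_ny_{n+1})$ | $g_{n+1}$ |
| $b,\ g_{n+1}$, for each block $b\ne g_n$ of level less than $n$ | $\mathfrak m(b)\,g_{n+1}$ | $g_{n+1}$ |

Table 2.

Let $F(x)=x-T(x)$. This is a polynomial operator of degree three, with $F'(0)=I$ and $\|F(0)\|=h$.

**Proposition 5.1.** *For $\|x\|\le\rho$ we have $\|T'(x)\|\le\|x\|$ and $\|T''(x)\|\le1+4\delta\rho$.*

*Proof.* Let $x_b$ denote the component of $x$ in the block $b$, and let $T_{bb'}$ be the term of the pair $b,b'$. We claim that

$$\|T_{bb'}'(x)v\|\le\|x_b\|\|v_{b'}\|+\|x_{b'}\|\|v_b\|\quad(b\ne b'),\qquad\|T_{bb}'(x)v\|\le\|x_b\|\|v_b\|. \tag{5.3}$$

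Apart from the two coordinates $\delta z_0p^2$ and $\delta z_0q_1^2$, all terms come from bilinear maps of norm at most one, for which (5.3) is clear. The two cubic coordinates lie in blocks with the maximum norm, so they can be checked separately. By (5.1), the derivative of $\delta z_0p^2$ in the direction $v$ has modulus at most

$$\delta|p|^2|v_{z_0}|+2\delta|z_0||p||v_p|\le|p||v_{z_0}|+|z_0||v_p|.$$

The same estimate applies to $\delta z_0q_1^2$. This proves (5.3), and summation over all pairs gives $\|T'(x)v\|\le\|x\|\|v\|$.

The same summation shows that the quadratic part of $T$ has second derivative of norm at most one. Each of the two cubic coordinates adds at most $2\delta\rho$. □

### The iterates

Let $Z_k$ be the sum of the masses of the blocks of level $k$, and let $S_k=Z_0+\dots+Z_{k-1}$. We use $Z_0,\dots,Z_N$ as coordinates in place of $z_0,\dots,z_N$. In particular, $z_0=Z_0$, and $z_n=Z_n-c_{n+1}$ for $n\ge4$.

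Every term in Table 2 has the same mass, and is placed at the same level, as the default term it replaces. Hence the $Z$-components of $T$ are

$$T_{Z_0}=h,\qquad T_{Z_k}=\tfrac12Z_{k-1}^2+S_kZ_k\quad(1\le k\le N). \tag{5.4}$$

The components $p,q,u,w_k,g_4$ of $T$ are the first six lines of Table 2. The last three lines give

$$T_{c_{n+1}}=c_nz_n+S_nc_{n+1},\qquad T_{y_{n+1}}=y_nz_n+(S_n-c_n+y_n)y_{n+1}. \tag{5.5}$$

Order the coordinates as $Z_0,\dots,Z_N,p,q,u,w_0,\dots,w_K,c_4,y_4,c_5,y_5,\dots$ Then $F'(x)$ is triangular. Its diagonal entries are equal to $1$, except for

$$1-S_k\ \text{ at }Z_k,\qquad1-S_n+c_n\ \text{ at }c_{n+1},\qquad1-S_n+c_n-y_n\ \text{ at }y_{n+1}. \tag{5.6}$$

Define the Kantorovich sequences by

$$s_0=h,\qquad t_n=s_0+\dots+s_{n-1},\qquad\varepsilon_n=1-t_n,\qquad s_n=\frac{s_{n-1}^2}{2\varepsilon_n}.$$

The $t_n$ are the Newton iterates for $f$ starting at $0$. So $0<s_n=f(t_n)/\varepsilon_n\le\varepsilon_n/2$, with equality when $h=1/2$. Put

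$$\gamma_4=\frac h2\Big(\frac{h^4}2\Big)^{K+2},\qquad\Lambda=\frac{\delta^4h^9}{16\pi}\sum_{k=2}^K\frac1k,\qquad\eta_4=\vartheta\Lambda\gamma_4. \tag{5.7}$$

For $n\ge4$, put

$$\Delta_n=\varepsilon_n+\gamma_n-\eta_n,\qquad\gamma_{n+1}=\frac{s_n\gamma_n}{\varepsilon_n+\gamma_n},\qquad\eta_{n+1}=\frac{\eta_n}{\Delta_n}\cdot\frac{s_n\varepsilon_n}{\varepsilon_n+\gamma_n}, \tag{5.8}$$

where $\eta_{n+1}$ is defined as long as $\Delta_4,\dots,\Delta_n$ are nonzero. These numbers do not depend on $N$. From now on we index the Newton iterates by superscripts, with $x^{(0)}=0$.

**Proposition 5.2.** *Suppose that $\vartheta>0$ and that $\Delta_n>0$ for $4\le n<N$. Then $x^{(0)},\dots,x^{(N)}$ are well defined. If $\Delta_N\ne0$, so is $x^{(N+1)}$. If $\Delta_N=0$, the Newton equation at $x^{(N)}$ has no solution. For these iterates and $4\le n\le N+1$,*

$$c_n^{(k)}\in\{0,\gamma_n\},\qquad c_n^{(k)}=\gamma_n\ \ (k\ge n),\qquad y_n^{(k)}=\begin{cases}\eta_n,&k=n,\\0,&k\ne n.\end{cases} \tag{5.9}$$

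*Proof.* We solve (2.2) one coordinate at a time, in the triangular order.

*The coordinates $Z_j$.* From (5.4) and induction on $k$,

$$Z_j^{(k)}=s_j\quad(j<k),\qquad Z_j^{(k)}=0\quad(j\ge k). \tag{5.10}$$

Indeed, in the step from $k\ge1$ to $k+1$, the equations with $j<k$ are already satisfied. The equation with $j=k$ reads $\varepsilon_kZ_k^{(k+1)}=s_{k-1}^2/2$, and those with $j>k$ are homogeneous.

*The blocks $p,q,u$.* We have $x^{(1)}=T(0)$, and $z_0=h$ from then on. The linearization of a square at zero vanishes. Therefore $p$ and $q_0$ jump from zero to $h^2/2$ and $h^3/2$ at the second iterate, and $q_1$ jumps from zero to $\delta h^5/4$ at the third. They keep these values afterwards. With

$$A=\frac{h^4}2e_0,\qquad B=\frac{\delta h^6}4e_1,\qquad C=\frac{\delta^3h^{11}}{16}e_2,$$

we obtain

$$u^{(1)}=0,\qquad u^{(2)}=A,\qquad u^{(3)}=A+B,\qquad u^{(k)}=A+B+C\quad(k\ge4).$$

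*The blocks $w_j$ and $g_4$.* These vanish up to the second iterate. For $k\ge3$ we have $w_0^{(k)}=\omega$, where $\omega=\|A\|^2/2$. For $j\ge1$, equation (2.2) reads

$$w_j^{(k+1)}=w_{j-1}^{(k+1)}\otimes u^{(k)}+w_{j-1}^{(k)}\otimes(u^{(k+1)}-u^{(k)}).$$

It follows that $w_j^{(3)}=\omega A^{\otimes j}$, that $w_j^{(k)}=\omega(A+B+C)^{\otimes j}$ for $k\ge5$, and that

$$w_j^{(4)}=\omega(A+B)^{\otimes j}+\omega\sum_{i=1}^jA^{\otimes(i-1)}\otimes C\otimes(A+B)^{\otimes(j-i)}. \tag{5.11}$$

Hence $c_4^{(k)}=h\omega\|A\|^K=\gamma_4$ for $k\ge3$.

The matrix $(1/(i-j))$ is antisymmetric, so $\Phi$ vanishes on tensor powers. Thus $y_4^{(k)}=0$ for $k\ne4$. In the sum in (5.11), however, $B$ occurs only to the right of $C$. Since $\sum_{1\le j<i\le K}(i-j)^{-1}=K\sum_{k=2}^Kk^{-1}$, we get

$$y_4^{(4)}=\vartheta h\omega\|A\|^{K-2}\|B\|\|C\|\,\frac1\pi\sum_{k=2}^K\frac1k=\eta_4.$$

This proves (5.9) for $n=4$.

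*The blocks $g_{n+1}$.* Assume (5.9) for $n$. Every term in (5.5) contains one of the factors $Z_n$, $c_{n+1}$, $y_{n+1}$. By (5.10), $g_{n+1}$ therefore vanishes up to the $n$-th iterate. In the next step, the linearized equations for the new values $c$, $y$ of $c_{n+1}$, $y_{n+1}$ are

$$c=\gamma_n(s_n-c)+t_nc,\qquad y=\eta_n(s_n-c)+(t_n-\gamma_n+\eta_n)y.$$

They give $c=\gamma_{n+1}$ and

$$\Delta_n\,y=\frac{\eta_ns_n\varepsilon_n}{\varepsilon_n+\gamma_n}>0.$$

So $y=\eta_{n+1}$ if $\Delta_n\ne0$, and there is no solution if $\Delta_n=0$. In all later steps $c_n$, $Z_n$, $S_n$ are constant and $y_n=0$. Hence $c_{n+1}$ keeps its value and $y_{n+1}$ returns to zero.

Finally, at $x^{(k)}$ all entries (5.6) are positive, except possibly the one at $y_{k+1}$, which equals $\Delta_k$. So $F'(x^{(k)})$ is invertible for $k<N$, and also for $k=N$ if $\Delta_N\ne0$. □

**Proposition 5.3.** *There exist $K\ge2$, $h\in[1/4,1/2)$, $N\ge4$ and $\vartheta^\star\in(0,1]$ such that*

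(a) *$\Delta_n>0$ for $4\le n<N$ and all $\vartheta\in[0,1]$;*

(b) *$\Delta_N>0$ for $0\le\vartheta<\vartheta^\star$, and $\Delta_N=0$ for $\vartheta=\vartheta^\star$.*

*Proof.* The harmonic series diverges, so we can fix $K$ such that $\Lambda\ge4$ for all $h\in[1/4,1/2]$.

For fixed $h$, the number $\Delta_n$ is positive at $\vartheta=0$. It is continuous in $\vartheta\in[0,1]$ provided its predecessors are positive on that interval. So if the proposition is false, then $\Delta_n>0$ for all $n\ge4$, all $\vartheta\in[0,1]$ and all $h\in[1/4,1/2)$. Assume this, and take $\vartheta=1$.

By (5.8),

$$\frac{\eta_{n+1}}{\gamma_{n+1}}=\frac{\eta_n}{\gamma_n}\cdot\frac{\varepsilon_n}{\Delta_n},$$

and $\Delta_n\le\varepsilon_n$ whenever $\eta_n\ge\gamma_n$. Hence $\eta_n\ge4\gamma_n>0$ for every $n$. The positive numbers $\xi_n=\varepsilon_n/\eta_n$ then satisfy

$$\xi_{n+1}=\frac{\varepsilon_{n+1}}{s_n}\Big[\xi_n-1+\frac{2\gamma_n}{\eta_n}-\frac{\gamma_n}{\varepsilon_n}\Big(1-\frac{\gamma_n}{\eta_n}\Big)\Big]\le\frac{\varepsilon_{n+1}}{s_n}\Big(\xi_n-\frac12\Big).$$

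Let $h$ increase to $1/2$. Then $\varepsilon_{n+1}/s_n\to1$ for each fixed $n$, and $\xi_4$ has a finite limit $\xi$. It follows that

$$0\le\limsup_{h\to1/2}\xi_n\le\xi-\frac{n-4}2\qquad\text{for every }n\ge4,$$

which is impossible. □

We can now prove the main result.

**Theorem 5.4.** *Let $\rho\ge1$ and $\kappa>1$. There are a finite-dimensional complex normed space $\mathscr X$ and polynomial operators $F_1,F_2\colon\mathscr X\to\mathscr X$, each of which satisfies (1.3), (1.4) and (1.6) on $\overline U(x_0,\rho/L_0)$ with $x_0=0$ and with constants such that*

$$L\le\kappa L_0,\qquad2L_0r_0<1,$$

*and which have the following properties.*

(i) *$F_1$ has degree three. After finitely many steps, all within $\overline U(x_0,1/L_0)$, (NM) reaches a point at which the Newton equation has no solution.*

(ii) *For $F_2$, regarded on all of $\mathscr X$, (NM) is defined at every step and generates a nonconstant periodic sequence. This cycle is superattracting, so (NM) fails to converge from every starting point near $x_0$.*

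*In particular, $H(\rho)<1$.*

*Proof.* Choose $K$, $h$, $N$, $\vartheta^\star$ by Proposition 5.3. By Proposition 5.1 and (5.1), the operator $F$ admits, for every $\vartheta\in[0,1]$, the constants

$$L_0=1,\qquad L=1+4\delta\rho<\kappa,\qquad r_0=h<\tfrac12. \tag{5.12}$$

(i) Let $F_1$ be $F$ with $\vartheta=\vartheta^\star$. Proposition 5.2 gives the breakdown at $x^{(N)}$. It remains to show that $\|x^{(k)}\|\le1$ for $k\le N$.

All masses of these iterates are nonnegative. This needs checking only for $z_1$, $z_2$ and $z_n$ with $n\ge4$. Their nonzero values satisfy

$$z_1=s_1-\tfrac12h^2(1+h+h^2)>0,\qquad z_2\ge s_2-2\omega\ge\tfrac18h^4-\tfrac14h^8>0,\qquad z_n=s_n-\gamma_{n+1}>0.$$

By (5.10), the masses of $x^{(k)}$ add up to $t_k$. The norm of each block equals its mass, with two exceptions.

First, let $k=4$. By (5.11), $\|w_j\|\le(1+j)\mathfrak m(w_j)$ and $\|g_4\|\le(1+K)\gamma_4$. Since $\|A\|\le1/32$, the total excess over the masses is at most

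$$\omega\Big(\sum_{j\ge1}j\|A\|^j+K\|A\|^K\Big)<\frac1{16}\le\varepsilon_4.$$

Second, for $5\le k\le N$, the block $g_k$ has excess $\max\{\eta_k-\gamma_k,0\}\le\varepsilon_k$, because $\Delta_k\ge0$. In every case $\|x^{(k)}\|\le t_k+\varepsilon_k=1$.

(ii) By (5.8) and Proposition 5.3, $\eta_{N+1}\to+\infty$ as $\vartheta$ increases to $\vartheta^\star$. Fix $\vartheta\in(0,\vartheta^\star)$ with $\eta_{N+1}>\rho$. For an integer $j\ge2$, put

$$F_2(x)=x-\Big(1-\Big(\frac{y_{N+1}}{\eta_{N+1}}\Big)^j\Big)^3\,T(x).$$

The functional $y_{N+1}$ vanishes at $x^{(0)},\dots,x^{(N)}$. At these points $F_2$ and $F$ have the same values and derivatives, so their Newton iterates coincide up to $x^{(N+1)}$.

Since $|y_{N+1}|\le\|x\|$, the second derivative of $F_2-F$ tends to zero uniformly on $\overline U(0,\rho)$ as $j\to\infty$. So $F_2$ admits the constants (5.12) with $L_0$ and $L$ increased by an arbitrarily small amount. For large $j$, the inequalities $L\le\kappa L_0$ and $2L_0r_0<1$ still hold.

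By (5.9), near $x^{(N+1)}$ we have

$$F_2(x)=x+O(\|x-x^{(N+1)}\|^3).$$

The Newton map of $F_2$ therefore sends $x^{(N+1)}$ to $0=x^{(0)}$, and its derivative at $x^{(N+1)}$ is zero. Hence the orbit of $0$ is a superattracting cycle of length $N+2$. □

**Remark 5.5.** All coefficients above are real. Restricting to the real points of $\mathscr X$ gives real polynomial examples with the same properties.

**Remark 5.6.** Every infinite-dimensional complex Banach space is isomorphic to an $\ell^1$-sum $\mathscr X\oplus\mathscr X'$, with $\mathscr X$ as above. The operators $(x,x')\mapsto(F_i(x),x')$ show that the failures in Theorem 5.4 occur in every such space after an equivalent renorming.

## Conclusion

Over general complex Banach spaces, the hypothesis $2L_0r_0\le1$ does not imply the convergence of (NM). This holds for every prescribed radius $\rho/L_0$ with $\rho\ge1$ and every prescribed bound $\kappa>1$ on $L/L_0$, already for cubic operators. A margin below $1$ is therefore necessary. By Theorem 4.1, the margin $\min\{1/10,\,2^{-\sqrt\rho/4}\}$ is sufficient under the center-Lipschitz condition alone.

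We have not determined the exact value of $H(\rho)$ or the true order of $1-H(\rho)$. The examples have very large dimension and a specially constructed norm, and we claim no failure for the Euclidean norm or the maximum norm.
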